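\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\cs}{\overline{\mathsf{cs}}}
\newcommand{\rp}{\overline{\mathsf{rp}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Centralized Renewable Integration: A Short Proof of How the Benefit Is Divided}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The division of the benefit of utility-owned renewables is revisited in the Stackelberg model of Jia and Tong, where a utility maximizes retail profit plus $\eta\in[0,1]$ times consumer surplus. Demand is deterministic and affine with an invertible price sensitivity. Mean wholesale prices and the demand without renewables are positive. Renewable output is independent of wholesale prices and has support $[0,K\Gamma_i]$ in hour $i$.

A short proof is given of their theorem on centralized integration. Retail profit always rises, and consumer surplus rises exactly when the capacity $K$ exceeds a threshold. If output is proportional to $K$ or diverges in probability, the consumers' share of the benefit tends to $1/(3-2\eta)$. A change of scale reduces the game to one concave function of a scalar, and all three claims are read from its tangent line.
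\end{abstract}

\section{Introduction}
A retail utility that owns renewable generation buys less power at wholesale. It may keep the saving, or it may lower its prices so that consumers use energy that would otherwise be spilled. The outcome determines how much consumers gain from integration by the utility.

\subsection{The Division of Benefits}
Jia and Tong answered this question in their main result on centralized integration \cite[Theorem 2]{JT}. At low capacity the utility keeps the whole benefit. Above a threshold the benefit is shared. At high capacity the shares depend only on the weight that the utility gives to consumer surplus. The purpose of this paper is to prove that theorem more simply.

\subsection{Related work}
\subsubsection{Retail pricing with renewables}
The proof in \cite{JT} characterizes the optimal demand by coupled first order conditions, one per hour, that involve the distribution functions of the renewables. It then evaluates surplus and profit at the solution, using an expression for profit that is specific to uniform distributions. The companion paper \cite[Theorem 5]{JT2} states the result for uniform output. Integration under two-part tariffs, where benefits are divided differently, is studied in \cite{MGT}.

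\subsubsection{Multiproduct pricing}
Armstrong and Vickers \cite{AV} treat consumer surplus as a function of quantities. For a class of demands that includes linear demand, they show that optimal quantities are proportional to efficient quantities under constant returns to scale. Our change of variable adapts that idea. The cost of power does not have constant returns in demand alone, but it does when demand and renewable output are scaled together. The incidence of cost changes under market power is treated in general in \cite{WF}.

\subsubsection{Envelope theorems}
We recover consumer surplus by differentiating the optimal payoff in $\eta$. The argument for differentiability is that of Benveniste and Scheinkman \cite{BS} and Milgrom and Segal \cite{MS}. It is short and is included in full.

\subsection{Summary of results and notations}
Under the assumptions of Section~\ref{sec:model}, we express the gains in surplus and profit through the value and slope of one concave function. The theorem follows from the shape of that function. The proof needs no densities and no first order conditions for the hourly demands, and it never evaluates profit at the optimal price. It covers nonuniform distributions, atoms, and dependence across hours. The results of \cite{JT} on storage and decentralized integration are separate statements and are not treated here.

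Minima, positive parts, and inequalities of vectors are entrywise. One-sided derivatives are written $f'_-$ and $f'_+$.

\section{System Model}\label{sec:model}
\subsection{Demand and Consumer Surplus}
The utility posts a price vector $\pi\in\mathbb{R}^N$ for the $N$ hours of a day. The model of \cite{JT} specifies demand and expected consumer surplus by
\[
d=b-G\pi,\qquad \cs=\tfrac12\pi^\T G\pi-\pi^\T b+c .
\]
Here $b$ and $c$ are deterministic and $G$ is symmetric positive definite.

\subsection{Renewables and Retail Profit}
The wholesale price has mean $\bar\lambda$ and is independent of the renewable output $q$. Renewable energy is free, and any excess is spilled. Expected retail profit is $(\pi-\bar\lambda)^\T d$ without renewables and
\[
\rp=\pi^\T d-\bar\lambda^\T\E(d-q)^+
\]
with them. We assume
\begin{equation}\label{eq:pos}
\bar\lambda>0,\qquad a:=b-G\bar\lambda>0 .
\end{equation}
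The demand without renewables will turn out to be $a/(2-\eta)$, so the second condition is the assumption of positive consumption made in \cite{JT}. The invertibility of $G$, the positivity of $\bar\lambda$, and the independence of price and output are all used implicitly there.

Each $q_i$ has support $[0,K\Gamma_i]$, where $\Gamma_i>0$ is fixed and $K>0$ is the capacity. A limit in $K$ also requires a relation between the distributions at different capacities, which \cite{JT} leaves unstated. We say that \emph{output grows with capacity} if either
\begin{enumerate}
\item[(a)] $q$ is distributed as $Kz$ for a fixed random vector $z$, or
\item[(b)] every $q_i\to\infty$ in probability as $K\to\infty$.
\end{enumerate}
Uniform output satisfies both. Section~\ref{sec:examples} shows that neither the support condition nor the growth condition can simply be dropped.

\section{The Stackelberg Game and Its Reduction}
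The utility chooses $\pi$, or equivalently $d$, to maximize $\rp+\eta\,\cs$. The weights of interest are $\eta\in[0,1]$, but the problem makes sense for every $\eta<2$. Let $V(\eta)$ and $V_0(\eta)$ be the optimal payoffs with and without renewables.

Write $\langle x,y\rangle=x^\T G^{-1}y$ and $\|x\|^2=\langle x,x\rangle$. Substitute $\pi=G^{-1}(b-d)$ and $(d-q)^+=d-\min(d,q)$. After discarding an additive constant in $\cs$, which affects neither prices nor gains, we have
\[
\cs=\tfrac12\|d\|^2,\qquad
\rp=\langle a,d\rangle-\|d\|^2+\bar\lambda^\T\E\min(d,q).
\]
Put $t=2-\eta$ and $y=td$. Completing the square gives
\[
t\,(\rp+\eta\,\cs)=\tfrac12\|a\|^2-\tfrac12\|y-a\|^2+\bar\lambda^\T\E\min(y,tq).
\]
Without renewables the last term is absent and the optimum is $y=a$. Hence
\begin{equation}\label{eq:V}
V_0(\eta)=\frac{\|a\|^2}{2t},\qquad V(\eta)=V_0(\eta)+\frac{w(t)}{t},
\end{equation}
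where
\begin{equation}\label{eq:w}
w(t)=\max_{y\in\mathbb{R}^N}\Big\{\bar\lambda^\T\E\min(y,tq)-\tfrac12\|y-a\|^2\Big\}.
\end{equation}
The maximand is strictly concave in $y$ and tends to $-\infty$ as $\|y\|\to\infty$, so the maximizer exists and is unique. It is also jointly concave in $(y,t)$, so $w$ is concave.

\section{Renewable Integration}
\subsection{General characteristics and intuitions}
The number $w(t)$ is the gain that a welfare maximizing utility would draw from the output $tq$. The graph of $w$ is straight while nothing is spilled, bends once spilling begins, and levels off when energy is abundant.

We show that the consumers' gain is $1/t^2$ times the intercept of the tangent to $w$ at $t=2-\eta$. The intercept is zero on the straight part, which gives the threshold. It approaches $w$ itself as the graph levels off, which gives the limiting share.

\subsection{Analysis of Centralized Integration}
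Let $\Delta\cs$ and $\Delta\rp$ be the changes in equilibrium consumer surplus and retail profit caused by the renewables.

\begin{theorem}[Centralized integration {\cite[Theorem 2]{JT}}]\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, for every $\eta\in[0,1]$:
\begin{enumerate}
\item $\Delta\rp>0$.
\item $\Delta\cs=0$ if $K\le\tau$ and $\Delta\cs>0$ if $K>\tau$, where
\[
\tau=\min_i\frac{a_i}{(2-\eta)\Gamma_i}.
\]
\item If output grows with capacity, then
\[
\frac{\Delta\cs}{\Delta\cs+\Delta\rp}\to\frac1{3-2\eta}\quad\text{as }K\to\infty .
\]
\end{enumerate}
\end{theorem}

\emph{Proof:} Let $\cs^*$ be the equilibrium surplus at a weight $\eta<2$. The utility may keep its price when the weight changes, so $V(\eta+h)\ge V(\eta)+h\,\cs^*$. Thus $V'_-\le\cs^*\le V'_+$. But \eqref{eq:V} and the concavity of $w$ give $V'_+\le V'_-$. So $V$ and $w$ are differentiable, and $V'=\cs^*$. In the same way, $V_0'$ is the surplus without renewables.

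It follows that $\Delta\cs=(V-V_0)'$ and $\Delta\rp=V-V_0-\eta\Delta\cs$. By \eqref{eq:V}, with $w$ and $w'$ evaluated at $t=2-\eta$,
\begin{equation}\label{eq:split}
\Delta\cs=\frac{w-tw'}{t^2},\qquad
\Delta\rp=\frac{2(1-\eta)w+\eta\,tw'}{t^2}.
\end{equation}
We also have, for every $t>0$,
\begin{equation}\label{eq:bounds}
0<\bar\lambda^\T\E\min(a,tq)\le w(t)\le t\,\bar\lambda^\T\E q,
\end{equation}
where the lower bound comes from taking $y=a$ in \eqref{eq:w}.

1) Since $w(t)>0$, the maximizer in \eqref{eq:w} has a positive entry $y_i$. The event $0<tq_i<y_i$ has positive probability, so raising $t$ with $y$ fixed strictly raises the maximand. Thus $w$ is strictly increasing, and concavity gives $w'>0$. Now \eqref{eq:split} yields $\Delta\rp>0$.

2) The upper bound in \eqref{eq:bounds} is attained exactly when the maximizer is $a$ and $tq\le a$ almost surely. This happens exactly when $t\le t_*:=\min_i a_i/(K\Gamma_i)$. So $w$ follows a line through the origin up to $t_*>0$ and lies strictly below that line afterwards. By concavity, $w-tw'$ is zero for $t\le t_*$ and positive for $t>t_*$. Finally, $2-\eta\le t_*$ means $K\le\tau$.

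3) As $K\to\infty$, $w(t)$ tends to a positive finite limit $L$ that is the same for all $t>0$. To see this, note that $w$ is at most $\max_y\{\bar\lambda^\T y-\frac12\|y-a\|^2\}$. In case (a), $w(t)$ is therefore a bounded, positive, increasing function of $Kt$ alone. In case (b), $\E\min(y,tq)\to y$ for each fixed $y$, so $w(t)$ tends to that upper bound.

Concavity now gives
\[
0\le tw'(t)\le2\big[w(t)-w(t/2)\big]\to0 .
\]
By \eqref{eq:split}, $\Delta\cs\to L/t^2$ and $\Delta\rp\to2(1-\eta)L/t^2$. The consumers' share tends to $1/(3-2\eta)$.
\hfill$\blacksquare$

\subsection{Examples}\label{sec:examples}
The following examples are not needed for the proof. The first two concern the hypotheses, and the third concerns what the theorem does not assert.

\paragraph{Support}
It is not enough that $q_i$ merely take values in $[0,K\Gamma_i]$. Let $N=1$, $\eta=1$, and $q\ge b$ almost surely. The utility then serves the demand $b$ at zero price and zero cost. Its profit is zero with or without renewables, so claim 1 fails.

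\paragraph{Growth}
Let $N=1$, $\Gamma_1=1$, and $K$ be large. Take $q$ uniform on $[0,a/3]$ with probability $1-K^{-2}$, and uniform on $[0,K]$ otherwise. The support is $[0,K]$, but \eqref{eq:bounds} gives $w(t)\to t\bar\lambda a/6$ for $0<t\le3$. By concavity, $w'(t)\to\bar\lambda a/6$ for $1\le t\le2$. The consumers' share then tends to zero by \eqref{eq:split}, so claim 3 needs a growth condition.

\paragraph{Monotonicity}
In case (a), $w(t)=u(Kt)$ for a fixed concave function $u$. The intercept $u(k)-ku'(k)$ is nondecreasing in $k$, so $\Delta\cs$ is nondecreasing in $K$.

The discussion in \cite{JT} also describes the consumers' \emph{share} as increasing in $K$. That statement is not part of their theorem, and it can fail even for uniform output. Take $N=2$, $G=I$, $b=(2,2)$, $\bar\lambda=(1,1)$, $\Gamma=(1,1/100)$, and $\eta=1$. The hours decouple, and \eqref{eq:w} gives $w(t)=v(Kt)+v(Kt/100)$ with
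\[
v(k)=\begin{cases}k/2,&k\le1,\\[2pt] \dfrac{2k}{k+1}-\dfrac12,&k\ge1.\end{cases}
\]
The share is $1-w'(1)/w(1)$. It is about $0.84$ at $K=10$ and about $0.74$ at $K=100$.

\section{Conclusion}
With deterministic affine demand, a utility with weight $\eta$ solves, up to scale, the problem of a welfare maximizer that owns $2-\eta$ times as much renewable output. Under the assumptions of Section~\ref{sec:model}, the theorem of Jia and Tong then reduces to three facts about one concave function: it is strictly increasing, it is initially linear, and it levels off as output grows. The change of scale uses the assumption that $b$ is deterministic, and random demand would call for a further argument.

\begin{thebibliography}{9}
\bibitem{JT} L.~Jia and L.~Tong, ``Renewables and storage in distribution systems: Centralized vs.\ decentralized integration,'' \emph{IEEE J. Sel. Areas Commun.}, 2016. arXiv:1601.02315.
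\bibitem{JT2} L.~Jia and L.~Tong, ``Dynamic pricing and distributed energy management for demand response,'' \emph{IEEE Trans. Smart Grid}, 2016. arXiv:1601.02319.
\bibitem{MGT} D.~Munoz-Alvarez, J.~F. Garcia-Franco, and L.~Tong, ``On the efficiency of connection charges---Part II: Integration of distributed energy resources,'' arXiv:1702.01796, 2017.
\bibitem{AV} M.~Armstrong and J.~Vickers, ``Multiproduct pricing made simple,'' \emph{J. Political Economy}, vol.~126, no.~4, pp.~1444--1471, 2018.
\bibitem{WF} E.~G. Weyl and M.~Fabinger, ``Pass-through as an economic tool: Principles of incidence under imperfect competition,'' \emph{J. Political Economy}, vol.~121, no.~3, pp.~528--583, 2013.
\bibitem{BS} L.~M. Benveniste and J.~A. Scheinkman, ``On the differentiability of the value function in dynamic models of economics,'' \emph{Econometrica}, vol.~47, no.~3, pp.~727--732, 1979.
\bibitem{MS} P.~Milgrom and I.~Segal, ``Envelope theorems for arbitrary choice sets,'' \emph{Econometrica}, vol.~70, no.~2, pp.~583--601, 2002.
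\end{thebibliography}

\end{document}
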